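\documentclass{amsart}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbf{E}}
\renewcommand{\Pr}{\mathbf{Pr}}
\newcommand{\Var}{\mathbf{Var}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\head}[1]{\medskip\noindent{\bf #1.}}

\begin{document}

\title[The width of the random $k$-SAT threshold]
{The width of the random $k$-SAT threshold for large $k$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Add random $k$-clauses on $n$ variables one at a time, and let $T$ be the number
of clauses at which the formula becomes unsatisfiable. Let $D_x$ be the number of
positive occurrences of the variable $x$ minus the number of negative ones in the
first $\lceil 2^kn\ln2\rceil$ clauses. For every $k$ above an absolute constant
and every $n\ge4^k$, we prove that
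\[
\Var\Big[T-2^{-k-1}\sum_xD_x^2\Big]\le 2^{-k/6}n+O(k^24^k).
\]
For fixed large $k$ it follows that $\Var[T]/n$ is within $2k2^{-k/12}+o(1)$ of
$(k\ln2)^2/2$. It also follows that a linear-time test, given the number $\E[T]$,
decides satisfiability inside the critical window with error probability at most
$2^{-k/18}+o(1)$. If $k\to\infty$ and $4^k=o(n)$, then $T$ is asymptotically
normal with variance $(k\ln2)^2n/2$.
\end{abstract}

\maketitle

\section{Introduction}

On $n$ boolean variables there are $2n$ literals and $(2n)^k$ ordered
$k$-clauses. Let $c_1,c_2,\dots$ be independent and uniform among these clauses,
and put $F_k(n,t)=c_1\wedge\dots\wedge c_t$. Let $T$ be the least $t$ for which
$F_k(n,t)$ is unsatisfiable. The location of $T$ is the satisfiability threshold,
and its fluctuations make up the critical window.

The window is understood when $k$ grows quickly. For $k-\log_2n\to\infty$, Frieze
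and Wormald \cite{FW} located the threshold, and Coja-Oghlan and Frieze \cite{CF}
showed that $T$ has Gumbel fluctuations of order $2^k$. For
$k\ge(\frac12+\theta)\log_2n$ with fixed $\theta>0$, Liu, Gao and Xu \cite{LGX}
confined the window to an interval of length $O(2^k\sqrt n)$.

For fixed $k$, the location is now known. Achlioptas and Peres \cite{AP} found it
up to $O(k)$ clauses per variable by weighting the satisfying assignments, and
Gao, Liu and Xu \cite{GLX} improved the weights for small $k$. Coja-Oghlan and
Panagiotou \cite{CP} reduced the error to $o_k(1)$, and Ding, Sly and Sun
\cite{DSS} found the exact value for large $k$. Carenini \cite{Ca} proved that
$T/n$ has a limit $r_k$ for every $k\ge3$, and Achlioptas and Vorobyev \cite{AV}
determined it. The best result on the width is due to OpenAI \cite{O1,O2}, with
the lower bound coming from Wilson \cite{Wi}. It concerns clauses on distinct
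variables.

\begin{theorem}[\cite{O1,O2,Wi}]
For each fixed $k\ge3$, $\Var[T]=\Theta_k(n)$.
\end{theorem}

This leaves open how wide the window is as a function of $k$, and what makes a
formula inside it satisfiable. Bounding the effect of each clause separately
cannot answer these questions. A typical clause lowers $T$ by about one on
average, but it changes $T$ with probability at most $2^{-k}$. So the
Efron--Stein inequality, applied to the clauses, gives nothing below order $4^kn$.

In this paper we answer both questions for large $k$. Let $D_x(t)$ be the number
of occurrences of $x$ minus the number of occurrences of $\bar x$ in $F_k(n,t)$,
and put
\[
Y_t=2^{-k-1}\Big(\sum_xD_x(t)^2-kt\Big),\qquad
m=\lceil2^kn\ln2\rceil,\qquad m_0=\lceil(1-2^{-2k/5})m\rceil .
\]
We will see that $T$ lies in $[m_0,m]$ with high probability.

\begin{theorem}\label{main}
There are absolute constants $k_0$ and $C$ such that, for all $k\ge k_0$,
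$n\ge4^k$ and $m_0\le t\le m$,
\[
\E\big[(T-\E[T]-Y_t)^2\big]\le2^{-k/6}n+Ck^24^k .
\]
\end{theorem}

The standard deviation of $Y_m$ is asymptotic to $s=(k\ln2)\sqrt{n/2}$. Let $\Phi$
be the standard normal distribution function.

\begin{theorem}\label{window}
Fix $k\ge k_0$ and let $n\to\infty$. Then
\begin{enumerate}
\item[(i)] $\big|\Var[T]/n-(k\ln2)^2/2\big|\le2k2^{-k/12}+o(1)$;
\item[(ii)] uniformly in $t$,
\[
\Big|\Pr[F_k(n,t)\text{ is satisfiable}]-\Phi\big((\E[T]-t)/s\big)\Big|
\le2^{-k/18}+o(1);
\]
\item[(iii)] uniformly in $m_0\le t\le m$, the test that declares $F_k(n,t)$
satisfiable exactly when $t<\E[T]+Y_t$ errs with probability at most
$2^{-k/18}+o(1)$.
\end{enumerate}
If instead $k=k(n)\to\infty$ and $4^k=o(n)$, then $\Var[T]\sim s^2$, the law of
$(T-\E[T])/s$ tends to the standard normal law, and the error probability in
{\rm(iii)} tends to zero.
\end{theorem}

So the width of the window is linear in $k$, although the threshold is exponential
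in $k$. The weights of \cite{AP,GLX} are designed to cancel the drift of solutions
towards the majority assignment \cite{AM}. Theorem \ref{window} says that the
strength of this drift, measured by $\sum_xD_x^2$, almost always decides whether
a critical formula has a solution. That literal imbalances help to predict
satisfiability was observed experimentally for $k=3$ by Sandholm \cite{Sa} and by
Xu, Hoos and Leyton-Brown \cite{XHL}.

The constant $k_0$ is large and we do not compute it. For fixed $k$ the errors
are exponentially small in $k$, but we do not claim that they vanish as
$n\to\infty$, nor that $\E[T]$ can be replaced by $r_kn$. The range of growing $k$
is nearly optimal: since $\Pr[T=t]\le2^{-k}$ for every $t$, there is no limit law
on the scale $s$ when $4^k/(k^2n)\to\infty$.

The proof studies pairs of clauses. We show that a literal shared by two clauses
raises the expected value of $T$ by about $2^{-k}$, and that a pair of opposite
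literals lowers it by the same amount. These effects add up to $Y_m$. Two nested
uses of the Efron--Stein inequality show that little else remains, and this needs
only a rough location of the threshold.

Several ingredients come from earlier work. Lemma \ref{delay} adapts Carenini's
comparison of short and long clauses \cite{Ca} and its use in \cite{O1} to bound
the effect of a clause (see also \cite{Pa}); we need its dependence on $k$. Lemma
\ref{lower} uses the weighting method of \cite{AP}. The first moment arguments for
clustering and frozen variables are of the kind introduced in \cite{MMZ,AR}. The
idea that a small variance goes together with instability of the optimizer is
Chatterjee's \cite{Ch}.

\section{The Second Difference Method}

Throughout, $k\ge k_0$ and $n\ge4^k$. Numerical inequalities are asserted for
$k_0$ large enough. The letter $C$ and the $O(\cdot)$ notation stand for absolute
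constants, and $C_p$ depends only on $p$. Put
\[
\eps=2^{-k},\quad\delta=2^{-2k/5},\quad\eta=k^{1/2}\delta^{1/4},\quad
w=40k2^k,\quad m_1=\lceil(1-4\delta)m\rceil .
\]
Note that $m\le n^{3/2}$ and $\delta n\ge n^{4/5}$. We write $F_t$ for the list
$c_1,\dots,c_t$, and $S_t$ for its set of satisfying assignments. The $k$
positions of a clause are its \emph{slots}. A clause of length $k-1$ is
\emph{short}.

Let $S$ be a set of assignments, and let $S[c]$ consist of its members that
satisfy $c$. A family $\Gamma$ of clauses \emph{kills} $S$ if no member of $S$
satisfies all of $\Gamma$. Put $K(S,\Gamma)=1$ if $S\ne\emptyset$ and $\Gamma$
kills $S$, and $K(S,\Gamma)=0$ otherwise. Let $b(S)\le1/2$ be the fraction of the
$2n$ literals that are false throughout $S$, with $b(\emptyset)=0$, and let
$b_t=b(S_t)$. Then
\begin{equation}\label{hazard}
\Pr[T=t+1\mid F_t]=b_t^k,\qquad\sum_{t\ge0}\E[b_t^k]=1 .
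\end{equation}
Also $\Pr[T>m+i]\le2^n(1-\eps)^{m+i}\le e^{-\sqrt n/3}(1-\eps)^i$. Hence, for each
fixed $p$ and large $k$,
\begin{equation}\label{upper}
\|(T-m)_+\|_p\le1,\qquad\|T-\E[T\mid F_m]\|_p\le2 .
\end{equation}

If $\tilde S_t$ are the solution sets of the sequence with $c_{a+1}$ left out, then
\[
T=\sum_{t\le a}\one_{S_t\ne\emptyset}
+\sum_{t\ge a}\big(\one_{\tilde S_t\ne\emptyset}-K(\tilde S_t,c_{a+1})\big).
\]
So $\E[T\mid F_{a+1}]-\E[T\mid F_a]$ is obtained by centring the function
\begin{equation}\label{diff}
c\longmapsto-\sum_{t\ge a}\E[K(S_t,c)\mid F_a]
\end{equation}
with respect to a uniform clause $c$, and evaluating it at $c_{a+1}$.

\head{The Effect of Two Short Clauses}
Let $e,e'$ be uniform short clauses, independent of each other and of the sequence
$(c_t)$. Put
\[
\Delta=\sum_{t\ge0}K(S_t,\{e,e'\}).
\]
Since a clause is weaker than any of its subclauses, $\Delta$ bounds the effect of
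two $k$-clauses even when they share a variable in their first slots.

\begin{lemma}\label{delay}
For each integer $p\ge2$ and all sufficiently large $k$,
$\|\Delta\|_p\le C_p2^{1.01k}$.
\end{lemma}

\begin{proof}
Let $L(S)$ be the number of fresh random $k$-clauses needed to kill $S$, and let
$u(S)=\E[L(S)]$. Then $u(S)\le2m$. A subset of $S$ dies no later than $S$, so
$\Pr[L(S)>iq]\le\Pr[L(S)>q]^i$ for positive integers $i,q$. For nonempty $S$ this
gives
\begin{equation}\label{life}
\|L(S)\|_p\le C_pu(S),\qquad\Pr[L(S)\le q]\le q/u(S).
\end{equation}
Put $j=400(p+2)$.

\emph{Step 1.} Let $V$ be a set of $j$ variables. We claim that $d$ independent
short clauses, uniform on the variables outside $V$, kill a nonempty set $S$ with
probability at most
\begin{equation}\label{short}
10\,d\,u(S)^{-1+1/k}.
\end{equation}
Put $M=\lceil8u(S)^{1/k}\rceil$, and replace the short clauses one at a time by $M$
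random $k$-clauses each. At one replacement, condition on all the other clauses.
Suppose that they leave a nonempty set $S'$, and let $b=b(S')$. The short clause
kills $S'$ with probability at most $(bn/(n-j))^{k-1}\le2b^{k-1}$. The long ones
kill it with probability at least $1-(1-b^k)^M\ge\frac12\min(Mb^k,1)$, which is at
least $2b^{k-1}$ if $b\ge4/M$. So each replacement lowers the killing probability
by at most $2(4/M)^{k-1}\le u(S)^{-1+1/k}$. After all replacements that
probability is at most $dM/u(S)$, by \eqref{life}. This proves \eqref{short}.

\emph{Step 2.} We have $K(S,\{e,e'\})=K(S,e')+K(S[e'],e)$. By \eqref{upper}, it is
therefore enough to bound $\sum_{t<m}K(S_t,e)$, where for the rest of this proof
$S_0$ is either the whole cube or the solution set of a fixed short clause $e'$.

Except with probability $n^j((j+k)/n)^{k-1}\le n^{-j}$, the clause $e$ contains
$j$ literals $\ell_1,\dots,\ell_j$ on distinct variables $v_1,\dots,v_j$ that do
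not occur in $e'$. The exception contributes at most $m^pn^{-j}\le1$ to the $p$th
moment. Fix such literals, let $V=\{v_1,\dots,v_j\}$, and put
\[
S_t^*=\{\sigma\in S_t:\ \ell_1,\dots,\ell_j\text{ are false under }\sigma\}.
\]
Let $\tau$ be the first time at which $S_t=S_t^*\ne\emptyset$. A nonempty $S_t$ can
be killed by $e$ only if $t\ge\tau$. By \eqref{life}, it suffices to show that
\begin{equation}\label{goal}
\E[u(S_\tau)^p;\ \tau<m]\le C_p2^{1.01kp}.
\end{equation}

\emph{Step 3.} Let $y_a$ be the number of slots of $c_a$ whose variable is in $V$.
Call $v_i$ \emph{clean} if it occurs in no clause $c_a$ with $a\le m$ and
$y_a\ge2$. Let $\mathcal E$ be the event that fewer than $j/2$ of the $v_i$ are
clean. On $\mathcal E$ we have $\sum_{a\le m}(y_a-1)_+\ge j/4$. For $z=n^{1/3}$,
\[
\E[z^{(y_a-1)_+}]\le1+\sum_{i\ge2}(kj/n)^iz^{i-1}\le1+1/m .
\]
Thus $\Pr[\mathcal E]\le3n^{-j/12}$, and $\mathcal E$ contributes at most $1$ to
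\eqref{goal}.

\emph{Step 4.} Fix $t<m$. Call a clause of $F_t$ \emph{$i$-special} if exactly one
of its slots has its variable in $V$, and that slot holds $\bar\ell_i$. Condition
on the positions and contents of all slots of $F_m$ with variables in $V$, and on
all clauses of $F_t$ that are not special. This determines $\mathcal E$, and it
determines $S_t^*$, since special clauses hold whenever all the $\ell_i$ are
false. The remaining parts of the special clauses are independent uniform short
clauses outside $V$.

Suppose that $S_t=S_t^*$ and that $v_i$ is clean. Flipping $v_i$ in any member of
$S_t^*$ must violate a clause, and that clause is $i$-special. So the remaining
parts of the $i$-special clauses kill $S_t^*$. These events are conditionally
independent for different $i$. Let $D=\sum_{a\le m}y_a$, and let $N_x$ be the
number of $t$ with $0<u(S_t^*)\le2x$. Applying \eqref{short} to $j/2$ clean
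variables and summing over $t$, we get
\[
\Pr[\tau<m,\ x<u(S_\tau)\le2x,\ \mathcal E^c]
\le\E\big[N_x(10Dx^{-1+1/k})^{j/2}\big].
\]
Here $\|N_x\|_2\le Cx$ by \eqref{life}, and $\|D\|_j\le C_pk2^k$ because $D$ is
binomial. For $x\ge2^{1.01k}$ we have $k2^kx^{-1+1/k}\le x^{-1/200}$. By the
Cauchy--Schwarz inequality, the right side is then at most
$C_px^{1-j/400}=C_px^{-p-1}$. Summing over $x=2^{1.01k+i}$, $i\ge0$, proves
\eqref{goal}.
\end{proof}

\head{A Weighting Scheme}
Let $h(d)=-d\ln d-(1-d)\ln(1-d)$ and $\psi(d)=(1-(1-d)^k)\ln2-h(d)$. Then
\begin{equation}\label{psi}
\psi(d)\ge
\begin{cases}
-\delta/10,&0\le d\le2^{-k/2},\\
\min(kd,1)/20,&2^{-k/2}\le d\le1/4 .
\end{cases}
\end{equation}
The first line follows from $h(d)\le d\ln(e/d)$. The second follows from the same
bound and $1-(1-d)^k\ge0.63kd$ when $d\le1/k$. For $1/k\le d\le1/20$ use
$h(1/20)<0.2$, and for $1/20\le d\le1/4$ use $h(1/4)<0.57$.

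\begin{lemma}\label{lower}
$\Pr[T\le(1-3\delta/4)m]\le n^{-100}$.
\end{lemma}

\begin{proof}
Let $\kappa=\eps/(1-k\eps)$. If $d$ slots of $c$ are true under $\sigma$, put
\[
\omega(\sigma,c)=
\begin{cases}
0,&d=0,\\
1-\kappa(2d-k),&d\ge1 .
\end{cases}
\]
Regard $\omega\ge0$ as a function of the $k$ truth values. Its Fourier
coefficients are $1-\kappa$ in degree zero, $0$ in degree one, and $\pm\kappa$ in
all higher degrees. So if $\sigma,\sigma'$ are at Hamming distance $dn$ and
$\rho=1-2d$, then
\[
\E[\omega(\sigma,c)\omega(\sigma',c)]=(1-\kappa)^2+\kappa^2q(\rho),\qquad
q(\rho)=(1+\rho)^k-1-k\rho .
\]
Let $t=\lceil(1-\delta/2)m\rceil$ and
$X=\sum_\sigma\prod_{a\le t}\omega(\sigma,c_a)$. Since
$t\kappa^2/(1-\kappa)^2\le(1-\delta/3)\eps n\ln2$ and $q(\rho)\le q(|\rho|)$,
\[
\frac{\E[X^2]}{\E[X]^2}\le(n+1)\max_{0\le d\le1/2}
\exp\Big(n\big[h(d)-\ln2+(1-\delta/3)\eps q(\rho)\ln2\big]\Big).
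\]
For $d\le1/4$ the bracket is at most $-\psi(d)-\frac\delta3(1-d)^k\ln2\le0$, by
\eqref{psi}. For $d\ge1/4$ it is nonpositive because
$\eps q(\rho)\le k^2(3/4)^k\rho^2\le\rho^2/2\le\ln2-h(d)$. Hence
$\Pr[T>t]\ge1/(n+1)$.

By \eqref{diff}, the martingale differences of $T$ have $L^p$ norm at most
$2\|\Delta\|_p$. Burkholder's inequality
$\|\sum_a\xi_a\|_p^2\le C_p\sum_a\|\xi_a\|_p^2$ for martingale differences
\cite{HH}, together with \eqref{upper} and Lemma \ref{delay}, gives
\[
\|T-\E[T]\|_p\le C_p2^{1.51k}\sqrt n\le C_pn^{-0.045}\delta m .
\]
Taking $p=3000$, we get $\Pr[|T-\E[T]|\ge\delta m/8]\le n^{-100}$. Comparison with
$\Pr[T>t]\ge1/(n+1)$ shows that $\E[T]\ge(1-5\delta/8)m$, and the lemma follows.
\end{proof}

\head{The Last Clusters}
Two assignments are \emph{close} if their Hamming distance is less than
$\delta n$. A list of $P\le8$ assignments is \emph{spread} if each of the $2^P$
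patterns of values occurs on a fraction $2^{-P}+O(\sqrt\delta)$ of the variables.

For $a\ge0$, an \emph{$a$-copy} of the clause sequence has the same first $a$
clauses and independent later ones. Its solution sets are written $S'_t$.

\begin{lemma}\label{geometry}
For each $a$, the following hold with probability at least $1-e^{-\delta n/2}$.
\begin{enumerate}
\item[(a)] Any list of at most $8$ members of $S_{m_1}\cup S'_{m_1}$, no two of
them close, is spread. In particular, closeness is an equivalence relation on
$S_{m_1}$. We call its classes \emph{clusters}.
\item[(b)] In each cluster, fewer than $\delta n$ variables take both values.
\item[(c)] If $a<m_1$, no member of $S_{m_0}$ is close to a member of $S'_{m_0}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $(t,\theta)$ be $(m_0,\delta)$ or $(m_1,4\delta)$. Consider assignments
$\sigma^1,\dots,\sigma^P$ with pattern frequencies $\pi$ and distances $d_{ij}n$.
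Require each of them to satisfy the first $t$ clauses of a specified one of the
two sequences. Let $t_{ij}$ be the number of clauses imposed on both $\sigma^i$
and $\sigma^j$. A random clause is violated by some $\sigma^i$ with $i\in I$ with
probability at least
\[
|I|\eps-\eps\sum_{i<j,\ i,j\in I}(1-d_{ij})^k .
\]
So all requirements hold with probability at most
$\exp(-\eps Pt+\eps\sum_{i<j}t_{ij}(1-d_{ij})^k)$. At most $2^{Pn}e^{-nI(\pi)}$
lists have frequencies $\pi$, where $I(\pi)$ is the relative entropy of $\pi$ with
respect to the uniform law. There are at most $(n+1)^{256}$ choices of $\pi$.
Hence, except with probability $Cn^{256}e^{-\delta n}$, every list that meets its
requirements satisfies
\begin{equation}\label{first}
I(\pi)\le\Big(P\theta+\sum_{i<j}\frac{t_{ij}}m(1-d_{ij})^k\Big)\ln2+\delta .
\end{equation}

For a pair at distance $dn$ we have $I(\pi)\ge\ln2-h(d)$, so \eqref{first} gives
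$\psi(d)\le7\delta$. By \eqref{psi} this excludes $\delta\le d\le1/4$. Thus in the
lists of (a), all $(1-d_{ij})^k$ are at most $(3/4)^k\le\delta$. Then
\eqref{first} gives $I(\pi)\le C\delta$, and Pinsker's inequality proves (a).

For a close pair as in (c) we have $\theta=\delta$ and $t_{12}/m\le1-4\delta$. So
\eqref{first} gives
$\psi(d)\le(2\delta-4\delta(1-d)^k)\ln2+\delta\le-\delta/3$, contrary to
\eqref{psi}.

Suppose that (b) fails for the cluster of $\sigma$. Take the union of the sets on
which members of the cluster differ from $\sigma$, adding one member at a time.
This produces a set $W$ of $\beta n$ variables with $\delta\le\beta<2\delta$. Each
variable of $W$ is flipped in some solution that agrees with $\sigma$ outside $W$.
Hence $F_{m_1}$ has no clause with one true literal on $W$ and $k-1$ false
literals off $W$, where truth refers to $\sigma$. For each $\beta$, the expected
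number of such pairs $(\sigma,W)$ is at most
\[
\exp\Big(n\ln2+nh(\beta)-\eps m_1\big(1+k\beta(1-\beta)^{k-1}\big)\Big).
\]
This is at most $e^{-\delta n}$, because $h(\beta)\le\beta(1+0.4k\ln2)$.
\end{proof}

Let $\mathcal G$ be the event that (b) holds and that (a) holds for lists in
$S_{m_1}$. It depends only on $F_{m_1}$. Call a time $t$ \emph{regular} if
$\mathcal G$ holds, $t\ge m_0$, and $S_t$ meets at least one and at most four
clusters. By (b), a random clause kills a given cluster with probability at least
$((1-\delta)/2)^k\ge\eps/2$. So the number $N$ of regular times satisfies
\begin{equation}\label{N}
\|N\|_4\le C/\eps .
\end{equation}
Let $Z=\sum_{t\text{ not regular}}K(S_t,\{e,e'\})$ be the part of $\Delta$ that
comes from the other times.

\begin{lemma}\label{irregular}
$\|Z\|_2\le C\eps^{1.4}$.
\end{lemma}

\begin{proof}
If $K(S_t,\{e,e'\})=1$ for some $t<m_0$, then $\Delta\ge T-m_0$. By Lemmas
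\ref{delay} and \ref{lower}, this has probability at most $2n^{-100}$.

On $\mathcal G$, consider the last time $t\ge m_0$, if there is one, at which
$S_t$ meets five or more clusters. Choose five members of $S_t$ from different
clusters. If $\{e,e'\}$ kills the solution set at this or an earlier time, each of
the five violates $e$ or $e'$. They are spread and independent of $e,e'$, so this
has probability at most $2^5\big(2^{-5}(1+O(\sqrt\delta))\big)^{k-1}\le C\eps^5$.

Thus $\Pr[Z>0]\le C\eps^5$. H\"older's inequality gives
$\|Z\|_2\le\|\Delta\|_{100}\Pr[Z>0]^{0.49}\le C\eps^{1.4}$.
\end{proof}

The next lemma says that two continuations of a formula end in unrelated clusters,
even if they have only $w$ clauses of their own.

\begin{lemma}\label{chaos}
Take an $a$-copy. The following event $\mathcal H$ has probability at least
$1-5e^{-20k}$. Whenever $t,t'\ge a+w$ are regular for the original sequence and
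the copy respectively, every list consisting of one member of $S_t$ from each
cluster that it meets, and one member of $S'_{t'}$ from each cluster that it
meets, is spread.
\end{lemma}

\begin{proof}
For $a<m_1$ this follows from Lemma \ref{geometry}(a),(c). For $a\ge m_1$ the two
sequences have the same clusters. Condition on the original sequence. At its first
regular time it meets at most four clusters, and later it meets no others. Each of
these is killed by the clauses $a+1,\dots,a+w$ of the copy, except with
probability $(1-\eps/2)^w\le e^{-20k}$. When all of them are killed, Lemma
\ref{geometry}(a) applies.
\end{proof}

\head{The Calculation for Two Clauses}
The \emph{second difference} of a set $S$ with respect to clauses $c,c'$ is
\[
Q(S;c,c')=K(S,\{c,c'\})-K(S,c)-K(S,c')=K(S[c'],c)-K(S,c).
\]
For nonempty $S$ it equals $-1$ if each clause kills $S$, it equals $1$ if they
kill $S$ together but neither does so alone, and it vanishes otherwise. Put
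\[
R_a(c,c')=\sum_{t\ge a+w}\E[Q(S_t;c,c')\mid F_a],\qquad
\hat R_a(e)=\sum_{t\ge a+w}\E[K(S_t,e)\mid F_a],
\]
where the expectations are over the clauses after the $a$th.

Let $\ell$ be a uniform literal. For $\chi=1$ put $\lambda=\ell$, for $\chi=-1$ put
$\lambda=\bar\ell$, and for $\chi=0$ let $\lambda$ be an independent uniform
literal. These literals are independent of $e,e'$ and of the clause sequence.

\begin{lemma}\label{pair}
For each $a\ge0$ there is a function $z_a$ of $F_a$ such that, for all
$\chi\in\{-1,0,1\}$,
\[
\big\|R_a(\ell\vee e,\lambda\vee e')+\chi\eps-z_a\big\|_2\le
\begin{cases}
C\eta\eps,&a+w\le m_0,\\
C\eps,&\text{otherwise}.
\end{cases}
\]
Moreover $\|\hat R_a(e)\|_2\le C$.
\end{lemma}

\begin{proof}
Write $c=\ell\vee e$ and $c'=\lambda\vee e'$. For a random variable $W$ put
$\|W\|_*=\|\E[W\mid F_a,c,c']\|_2$. Then $\|W\|_*^2=\E[WW']$, where $W'$ is
computed from an $a$-copy with the same $c,c'$. Also $|W|\le W_1$ implies
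$\|W\|_*\le\|W_1\|_*$. Since $|Q(S_t;c,c')|\le K(S_t,\{e,e'\})$, the times that are
not regular contribute at most $\|Z\|_2\le C\eta\eps$ to $R_a$.

For $1\le\nu\le4$, let $\mathcal R_\nu$ be the set of regular times $t\ge a+w$ at
which $S_t$ meets exactly $\nu$ clusters, and let $N_\nu=|\mathcal R_\nu|$. For
$t\in\mathcal R_\nu$ number these clusters $1,\dots,\nu$ by a fixed rule. Let
$B_i^-$ be the set of literals false throughout cluster $i$, and $B_i^+$ the set
of literals false somewhere in it.

For $A\subseteq\{1,\dots,\nu\}\times\{c,c'\}$, let $X^\pm_{A,t}$ be the indicator
that, for every $(i,\gamma)\in A$, all literals of $\gamma$ lie in $B_i^\pm$. Put
\[
\mu_A=\eps^{|A|}(1+\chi)^{\#\{i:\ (i,c),(i,c')\in A\}},\qquad 0^0=1 .
\]
This would be the mean of $X^\pm_{A,t}$ over $c,c'$ if the clusters were single
assignments with exactly uniform pattern frequencies.

\emph{Step 1.} We claim that for $|A|\le3$ and either sign,
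\begin{equation}\label{cyl}
\Big\|\sum_{t\in\mathcal R_\nu}X^\pm_{A,t}-\mu_AN_\nu\Big\|_*\le C\eta\eps^{|A|-1}.
\end{equation}
Fix both clause sequences in the event $\mathcal H$, and fix $t\in\mathcal R_\nu$
and $t'\in\mathcal R'_\nu$. Each set $B_i^\pm$ of either sequence differs in at
most $\delta n$ literals from the set of literals false under a representative of
its cluster. The representatives are spread. So a uniform literal lies in any $i$
of these sets, taken from different clusters, with probability
$2^{-i}(1+O(\sqrt\delta))$. We apply this to the $2k-2$ independent literals of $e$
and $e'$. The condition on $(\ell,\lambda)$ has the probability that it would have
for uniform patterns, up to an additive $O(\sqrt\delta)$. Therefore, if $A'$ is
$A$ or $\emptyset$,
\[
\E_{c,c'}\big[X^\pm_{A,t}\,(X^\pm_{A',t'})'\big]
=\mu_A\mu_{A'}+O\big(k\sqrt\delta\,\eps^{|A|+|A'|}\big),
\]
and the same holds with the two sequences exchanged. It follows that
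\[
\E_{c,c'}\big[(X^\pm_{A,t}-\mu_A)((X^\pm_{A,t'})'-\mu_A)\big]
=O(\eta^2\eps^{2|A|}).
\]
Off $\mathcal H$ we bound the left side by $1$. Summing over $t$ and $t'$, we find
that the square of the left side of \eqref{cyl} is at most
\[
C\eta^2\eps^{2|A|}\|N\|_2^2+\|N\|_4^2\,\Pr[\mathcal H^c]^{1/2}.
\]
Now \eqref{cyl} follows from \eqref{N} and Lemma \ref{chaos}.

\emph{Step 2.} Fix $t\in\mathcal R_\nu$ and drop it from the notation. Let $A^*$ be
the set of pairs $(i,\gamma)$ such that all literals of $\gamma$ lie in $B_i^+$. If
$Q\ne0$, then the two clauses together kill $S_t$, and each of them is violated
somewhere in $S_t$. So $A^*$ involves every cluster and both clauses. Put
\[
A_0=\{(1,c),(1,c')\},\qquad A_1=\{(1,c),(2,c')\},\qquad A_2=\{(2,c),(1,c')\}.
\]
Then
\begin{align*}
|Q+X^-_{A_0}|&\le X^+_{A_0}-X^-_{A_0}&&(\nu=1),\\
|Q-X^-_{A_1}-X^-_{A_2}|&\le\sum_{i=1}^2(X^+_{A_i}-X^-_{A_i})
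+3\sum_{|A|=3}X_A^+&&(\nu=2),\\
|Q|&\le\sum_{|A|=3}X_A^+&&(\nu=3,4).
\end{align*}
The first line holds because $X^-_{A_0}=1$ forces $Q=-1$, and $X^+_{A_0}=0$ forces
$Q=0$. The second is immediate unless $A^*$ equals $A_1$ or $A_2$. If $A^*=A_i$,
then neither clause kills $S_t$ alone, so $X^-_{A_i}=1$ forces $Q=1$. The third
holds because $Q\ne0$ implies $|A^*|\ge\nu$.

We sum these inequalities over $t$. By \eqref{cyl} and \eqref{N}, each difference
$X^+_{A_i}-X^-_{A_i}$ contributes at most $C\eta\eps$ to the norm $\|\cdot\|_*$,
and each term with $|A|=3$ contributes at most $C\eps^2$. Since
$\mu_{A_0}=(1+\chi)\eps^2$ and $\mu_{A_1}=\mu_{A_2}=\eps^2$, we obtain
\begin{equation}\label{almost}
\big\|R_a(c,c')+\chi\eps^2\E[N_1\mid F_a]-z_a\big\|_2\le C\eta\eps,\qquad
z_a=\eps^2\E[2N_2-N_1\mid F_a].
\end{equation}
Together with \eqref{N}, this gives the bound $C\eps$ for every $a$.

\emph{Step 3.} Suppose that $a+w\le m_0$. For $t\in\mathcal R_1$ we have
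$b_t^k=\eps(1+O(k\delta))$, by Lemma \ref{geometry}(b). So \eqref{hazard} gives
\[
\eps\,\E[N_1\mid F_a]=(1+O(k\delta))\,\Pr[T-1\in\mathcal R_1\mid F_a].
\]
At the other regular times $S_t$ contains two spread assignments, so
$b_t^k\le C\eps^2$. At every time $b_t^k\le\E_{e,e'}[K(S_t,\{e,e'\})]$. Hence
\[
\Pr[T-1\notin\mathcal R_1]=\E\sum_{t\notin\mathcal R_1}b_t^k
\le C\eps^2\E[N]+\E[Z]\le C\eps .
\]
It follows that $\|\eps\E[N_1\mid F_a]-1\|_2\le C(k\delta+\sqrt\eps)\le C\eta$. With
\eqref{almost}, this gives the bound $C\eta\eps$.

\emph{Step 4.} Let $t\ge a+w$ be regular. If $e$ kills $S_t$, then all its
literals lie in $B_1^+$. This set contains at least half of all literals, so
$K(S_t,e)\le2\E_\ell[X^+_{\{(1,c)\},t}]$. Jensen's inequality, \eqref{cyl},
\eqref{N} and Lemma \ref{irregular} now give $\|\hat R_a(e)\|_2\le C$.
\end{proof}

\section{Use of the Method}

For two literals let $\langle\ell,\lambda\rangle$ be $1$ if $\lambda=\ell$, $-1$ if
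$\lambda=\bar\ell$, and $0$ otherwise. For two clauses let $\langle c,c'\rangle$ be
the sum of these numbers over all pairs consisting of a slot of $c$ and a slot of
$c'$. Then $Y_t$ is the sum of $\eps\langle\ell,\lambda\rangle$ over all unordered
pairs of distinct slots of $F_t$. These terms are orthogonal, with mean $0$ and
variance $\eps^2/n$. In particular
\begin{equation}\label{varY}
\E[Y_t]=0,\qquad\Var[Y_t]=\frac{\eps^2}n\binom{kt}2 .
\end{equation}

We use the Efron--Stein inequality in the following form. The variance of a
function of independent random variables is at most the sum, over the variables,
of its expected variance in that variable with the others held fixed.

\begin{proof}[Proof of Theorem \ref{main}]
Put $Y=\eps\sum_{i<j\le m}\langle c_i,c_j\rangle$. For $m_0\le t\le m$,
orthogonality gives $\|Y-Y_t\|_2^2\le Ck^2\delta n$. By \eqref{upper}, it is
therefore enough to bound the variance of $U=\E[T\mid F_m]-Y$.

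By \eqref{diff}, the martingale difference of $U$ at the clause $c_{a+1}$ is
obtained by centring $-(f_a+g_a)$, where
\begin{align*}
f_a(c)&=\sum_{a\le t<a+w}\E[K(S_t,c)\mid F_a],\\
g_a(c)&=\sum_{t\ge a+w}\E[K(S_t,c)\mid F_a]+\eps\sum_{i\le a}\langle c,c_i\rangle .
\end{align*}
The Cauchy--Schwarz inequality and \eqref{hazard} give
\[
\sum_{a<m}\E[f_a(c)^2]\le w\sum_{a<m}\ \sum_{a\le t<a+w}\E[b_t^k]\le w^2 .
\]
The function $g_a$ is symmetric in the slots of $c$. Let $\ell,\ell'$ be independent
uniform literals, let $e$ be an independent uniform short clause, and put
\[
J_a=g_a(\ell\vee e)-g_a(\ell'\vee e).
\]
The Efron--Stein inequality over the slots of $c$ gives
$\E[\Var_c\,g_a]\le\frac k2\E[J_a^2]$. Hence
\begin{equation}\label{sum}
\Var[U]\le2w^2+k\sum_{a<m}\E[J_a^2].
\end{equation}

Let $\mathcal B$ be the event that $\ell$ and $\ell'$ have the same variable, or
that one of their variables occurs in $e$. Given $e$ and $F_a$, it has probability
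at most $3k/n$. The first sum in $g_a(\ell\vee e)$ lies between $0$ and
$\hat R_a(e)$. For every fixed clause $c$, the second term of $g_a(c)$ has second
moment at most $\eps^2k^3m/n\le1$. So Lemma \ref{pair} gives
\begin{equation}\label{collision}
\E[J_a^2;\ \mathcal B]\le Ck/n .
\end{equation}

Now fix $\ell,\ell',e$ outside $\mathcal B$, and let
$\Lambda=\{\ell,\bar\ell,\ell',\bar\ell'\}$. Condition on the set of slots of $F_a$
that hold a literal of $\Lambda$, and on the contents of all other slots. The
contents of the selected slots are independent and uniform on $\Lambda$.
Exchanging $\ell$ with $\ell'$ and $\bar\ell$ with $\bar\ell'$ throughout $F_a$
preserves this conditional law and changes the sign of $J_a$. So $J_a$ has
conditional mean zero. (In particular $J_0=0$ outside $\mathcal B$.)

We apply the Efron--Stein inequality a second time, over the selected slots. Each
of the $ka$ slots is selected with probability $2/n$, independently of the
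contents of the others, and $J_a$ is symmetric under reordering clauses and
reordering the slots of a clause. Therefore
\begin{equation}\label{second}
\E[J_a^2;\ \mathcal B^c]\le\frac{2ka}n\,
\E\big[\Var_{\lambda\in\Lambda}\,J_a(\lambda);\ \mathcal B^c\big].
\end{equation}
Here $J_a(\lambda)$ is the value of $J_a$ when $F_a$ consists of $F_{a-1}$ and the
clause $\lambda\vee e'$, with $e'$ an independent uniform short clause.

The identity $K(S[c'],c)=K(S,c)+Q(S;c,c')$ shows that, up to a term that does not
depend on $\lambda$, the quantity $J_a(\lambda)$ equals
\begin{align*}
&\big[R_{a-1}(\ell\vee e,\lambda\vee e')+\eps\langle\ell,\lambda\rangle-z_{a-1}\big]\\
-{}&\big[R_{a-1}(\ell'\vee e,\lambda\vee e')+\eps\langle\ell',\lambda\rangle-z_{a-1}\big].
\end{align*}
For each of the four choices of $\lambda$, one bracket is the quantity of Lemma
\ref{pair} with $\chi=\pm1$. On $\mathcal B^c$, the other is that quantity with
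$\chi=0$. So the expectation on the right of \eqref{second} is at most
$C\eta^2\eps^2$ if $a-1+w\le m_0$. It is at most $C\eps^2$ for the remaining
$a<m$, of which there are at most $2\delta m$.

Substituting this and \eqref{collision} into \eqref{sum}, we get
\[
\Var[U]\le2w^2+\frac{Ck^2m}n+\frac{Ck^2m^2\eps^2}n(\eta^2+\delta)
\le Ck^24^k+Ck^32^{-k/5}n .
\]
Thus $\E[(T-\E[T]-Y_t)^2]\le Ck^24^k+Ck^32^{-k/5}n$, and the last term is at most
$2^{-k/6}n$ for large $k$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{window}]
We first check that $Y_t/\sqrt{\Var[Y_t]}$ is asymptotically standard normal along
any sequence with $n\to\infty$ and $m_0\le t\le m$. List the $M=kt$ literals of
$F_t$ as $\ell_1,\dots,\ell_M$. Then $Y_t=\eps\sum_j\xi_j$, where the
$\xi_j=\sum_{i<j}\langle\ell_i,\ell_j\rangle$ are martingale differences. The
conditional variance of $\xi_{j+1}$ is $(j+2\sum_{i\le j}\xi_i)/n$, which has mean
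$j/n$ and standard deviation at most $2jn^{-3/2}$. So the sum of the conditional
variances, divided by $\binom M2/n$, tends to $1$ in probability. Also
\[
\sum_j\E[\xi_j^4]\le M\big(M/n+3(M/n)^2\big)=o\big((M^2/n)^2\big).
\]
The martingale central limit theorem with Lyapunov's condition \cite{HH} applies.

By \eqref{varY}, $\Var[Y_m]\sim s^2$ and
$\Var[Y_t]\ge(1-\delta)^2s^2(1-o(1))$. Fix $k$. Theorem \ref{main} and the triangle
inequality give
\[
\Big|\sqrt{\Var[T]/n}-(k\ln2)/\sqrt2\Big|\le2^{-k/12}+o(1),
\]
which implies (i).

Put $\gamma=2^{-k/18}/2$. By Theorem \ref{main} and Chebyshev's inequality,
\[
\Pr\big[|T-\E[T]-Y_t|\ge\gamma s\big]
\le\frac{2^{-k/6}n}{\gamma^2s^2}+o(1)\le\gamma+o(1).
\]
By the normal limit, $Y_t$ lies in any given interval of length $2\gamma s$ with
probability at most $\gamma+o(1)$. Hence, for any real $x$, the events $\{x<T\}$
and $\{x<\E[T]+Y_t\}$ differ by an event of probability at most $2\gamma+o(1)$.
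Since $F_k(n,t)$ is satisfiable exactly when $t<T$, taking $x=t$ proves (iii).
Using $Y_m$ with arbitrary $x$ proves (ii).

Finally, if $k\to\infty$ and $4^k=o(n)$, then Theorem \ref{main} gives
$\|T-\E[T]-Y_t\|_2=o(s)$. The same arguments then apply with $\gamma$ tending to
zero sufficiently slowly.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AM} D. Achlioptas and C. Moore, \emph{Random $k$-SAT: two moments suffice
to cross a sharp threshold}, SIAM J. Comput. 36 (2006), 740--762.

\bibitem{AP} D. Achlioptas and Y. Peres, \emph{The threshold for random $k$-SAT is
$2^k\log2-O(k)$}, J. Amer. Math. Soc. 17 (2004), 947--973.

\bibitem{AR} D. Achlioptas and F. Ricci-Tersenghi, \emph{Random formulas have
frozen variables}, SIAM J. Comput. 39 (2009), 260--280.

\bibitem{AV} D. Achlioptas and F. Vorobyev, \emph{The random $k$-SAT threshold},
arXiv:2612.21251.

\bibitem{Ca} G. Carenini, \emph{A polynomial scaling window for random $k$-SAT and
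a proof of the satisfiability conjecture}, Electronic Colloquium on Computational
Complexity, Report 229 (2026).

\bibitem{Ch} S. Chatterjee, \emph{Superconcentration and Related Topics}, Springer,
2014.

\bibitem{CF} A. Coja-Oghlan and A. Frieze, \emph{Random $k$-SAT: the limiting
probability for satisfiability for moderately growing $k$}, Electron. J. Combin.
15 (2008), N2.

\bibitem{CP} A. Coja-Oghlan and K. Panagiotou, \emph{The asymptotic $k$-SAT
threshold}, Adv. Math. 288 (2016), 985--1068.

\bibitem{DSS} J. Ding, A. Sly and N. Sun, \emph{Proof of the satisfiability
conjecture for large $k$}, Ann. of Math. 196 (2022), 1--388.

\bibitem{FW} A. Frieze and N. C. Wormald, \emph{Random $k$-SAT: a tight threshold
for moderately growing $k$}, Combinatorica 25 (2005), 297--305.

\bibitem{GLX} Z. Gao, J. Liu and K. Xu, \emph{A novel weighting scheme for random
$k$-SAT}, arXiv:1310.4303.

\bibitem{HH} P. Hall and C. C. Heyde, \emph{Martingale Limit Theory and Its
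Application}, Academic Press, 1980.

\bibitem{LGX} J. Liu, Z. Gao and K. Xu, \emph{A note on random $k$-SAT for
moderately growing $k$}, Electron. J. Combin. 19 (2012), P24.

\bibitem{MMZ} M. M\'ezard, T. Mora and R. Zecchina, \emph{Clustering of solutions
in the random satisfiability problem}, Phys. Rev. Lett. 94 (2005), 197205.

\bibitem{O1} OpenAI, \emph{Variance of the random $k$-SAT hitting time}, preprint
(2026), github.com/openai/math.

\bibitem{O2} OpenAI, \emph{Linear variance of the random 3-SAT hitting time},
preprint (2026), github.com/openai/math.

\bibitem{Pa} D. Panchenko, \emph{The satisfiability threshold for random $K$-SAT
and the zero-temperature M\'ezard--Parisi formula}, arXiv:2611.35973.

\bibitem{Sa} T. Sandholm, \emph{A second order parameter for 3SAT}, Proc. AAAI,
1996.

\bibitem{Wi} D. B. Wilson, \emph{On the critical exponents of random $k$-SAT},
Random Structures Algorithms 21 (2002), 182--195.

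\bibitem{XHL} L. Xu, H. H. Hoos and K. Leyton-Brown, \emph{Predicting
satisfiability at the phase transition}, Proc. AAAI, 2012.

\end{thebibliography}

\end{document}
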